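# Bounding User Contributions at Every Scale: A Product Formula for the Cost of Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When a few users supply much of a training set, a differentially private learner usually caps each user's contribution, and its error is the sum of a bias term and a noise term. Amin et al. (2019) observed that no cap makes this sum vanish, and asked whether another mechanism can do better. We determine the best error of any mechanism, for every class of bounded real-valued hypotheses and every distribution of user participation, under both pure and approximate privacy.

Let $P(m)$ be the share of the data held by the $m$ most active users, and let $r(m)$ be the optimal error of ordinary private empirical risk minimization on $m$ examples. For the absolute loss, the error that persists with unlimited data is $\sup_m P(m)\,r(m)$, up to a factor polylogarithmic in this quantity alone. The upper bound holds for every Lipschitz loss. It is attained by a generic procedure that uses a different, privately chosen cap for each level of precision in the prediction. A single cap is nearly optimal for classification, but for regression it can be worse by an almost quadratic amount.

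## 1. Introduction

Differential privacy requires that a trained model depend only weakly on any one person. This is hard to arrange when participation is skewed, because the people who matter most to the training objective are also the most expensive to hide. The usual remedy is to keep a bounded number of examples from each user and give the rest of the work to an ordinary private learner.

Amin, Kulesza, Muñoz Medina and Vassilvitskii (2019) analyzed this remedy. A low cap distorts the data distribution and a high cap calls for heavy noise, so their bound stays positive however much data is collected. They called what remains the *cost of privacy*, and left three questions open. Is the cost unavoidable for all mechanisms? Is there a better generic way to preprocess the data? Can the trade-off be optimized privately?

We answer all three by computing the cost. For an arbitrary hypothesis class and the absolute loss it equals, up to logarithmic factors,

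$$\sup_{m\ge1}\ \underbrace{P(m)}_{\text{share of the top }m\text{ users}}\times\underbrace{r(m)}_{\text{private error on }m\text{ examples}} .$$

With a single cap, the effect of heavy users and the difficulty of private learning add. For the best mechanism they multiply. The difference is large on power laws. With $N$ users and $\epsilon=1$ we obtain the following rates.

| Class | Share of user $j$ | Best single cap | Best mechanism |
|---|---|---|---|
| Linear, bounded norm | $\propto j^{-1/2}$ | $\Omega(N^{-1/3})$ | $\tilde\Theta(N^{-1/2})$ |
| Lipschitz on $[0,1]^d$, $d\ge2$ | $\propto j^{-1+1/d}$ | $\Omega(N^{-1/(2d-1)})$ | $\tilde\Theta(N^{-1/d})$ |

In both rows the optimal rate is the one obtained when all users contribute equally.

The gain has a simple source. Once every prediction is confined to an interval of width $\Delta$, discarding a fraction $b$ of the data changes the outcome by only $\Delta b$. Coarse decisions should therefore be made with a high cap, and fine decisions with a low one. The difficulty is to narrow the intervals for an arbitrary class, given only that some private learner for it exists.

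Our mechanism may output a predictor outside the class, and in general it is not computationally efficient. For linear models we give an efficient version. Our bounds are worst case over the users' data distributions.

### 1.1. Related Work

Several works refine contribution bounding for particular tasks. Epasto et al. (2020) replace truncation by weights, Liu et al. (2023) compete with the best cap for histograms, and Rameshwar & Tandon (2025) optimize clipping for means. Cummings et al. (2022) prove nearly tight bounds for mean estimation with unequal sample sizes. Afzali et al. (2026) allow arbitrary contributions in finite-dimensional convex problems, at the price of deleting a number of users polynomial in the dimension. None of these gives the optimal error for a general class.

The main results of Levy et al. (2021) and the generic transformations of Ghazi et al. (2023) concern users who hold equally many examples from a common distribution. Discarding data causes no bias in that setting.

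The closest techniques reduce agnostic to realizable private learning. Beimel et al. (2015) select a labeling of the sample with the exponential mechanism and pass it to a private learner. Li et al. (2025) sharpen this by scoring a labeling through a minimum over the class. Both use the fact that a binary class induces few labelings, which can fail for a discretized real-valued class. We instead sample a small *realizable subset* of candidate labels. Yu et al. (2026) use a uniformly random realizable subset to extend privacy to all inputs. Our sampler is also weighted by a loss and by boosting weights, and needs a different accuracy analysis.

Other ingredients are borrowed as well. Iterative localization appears in Feldman et al. (2020), and private boosting in Bun et al. (2020). Our sampler has the form of Shtarkov's normalized maximum likelihood distribution, and Lemma 7 is a discrete use of the Georgii–Nguyen–Zessin identity for point processes. For equal contributions, dimension-free rates for linear models are known (see Arora et al., 2022), as is the use of random projections with the exponential mechanism (Nguyen et al., 2020).

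## 2. Preliminaries

A dataset $\mathcal S=(\mathcal S_j)_{j\in\mathbb N}$ consists of finitely many examples $(x,y)\in\mathcal X\times\mathcal Y$, of which $n_j$ belong to user $j$. Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/400$, and $C$ denotes an absolute constant.

**Definition 1.** *Two random outputs are $(\epsilon,\delta)$-indistinguishable if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. A mechanism is private if its outputs are $(\epsilon,\delta)$-indistinguishable on any two datasets that differ only in one $\mathcal S_j$.*

The number of examples in $\mathcal S_j$ may change, so this covers the removal of a user. As in Amin et al., whose cap is a multiple of $n$, the nominal sample size $n$ is a public parameter. Privacy must hold on all datasets, and accuracy on those of size $n$.

The following reformulation is convenient.

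**Definition 2.** *Random outputs $Y,Y'$ are $a$-close if $\Pr(Y\in O)+\delta/\epsilon$ and $\Pr(Y'\in O)+\delta/\epsilon$ are within a factor $e^a$ for every event $O$.*

Closeness satisfies the triangle inequality and is preserved by mixtures and post-processing. Outputs that are $(\epsilon,\delta)$-indistinguishable are $\epsilon$-close. For $a\le1$, outputs that are $a$-close are $(a,2a\delta/\epsilon)$-indistinguishable.

**Lemma 1.** *If random variables $f,f'\in[0,1]$ are $1$-close, then $\mathbb E f+\mathbb E[1-f']\ge1/2$.*

*Proof.* Call the two terms $u$ and $u'$. Integrating tail probabilities gives $1-u'\le eu+(e-1)/400$ and $1-u\le eu'+(e-1)/400$. Add the two inequalities. □

A *predictor* is any function $g:\mathcal X\to[0,1]$, and $H$ is a class of at least two predictors. Its *width* is $\omega=\sup_{x}\sup_{h,h'\in H}|h(x)-h'(x)|$. The loss $\ell:[0,1]\times\mathcal Y\to[0,1]$ is 1-Lipschitz in its first argument. The *absolute loss* is $|u-y|$ with $\mathcal Y=[0,1]$.

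To avoid questions of measurability, data distributions are countably supported and predictors carry the product $\sigma$-algebra. Taking the pointwise closure of $H$ changes no optimal risk, so we assume $H$ is compact in the product topology.

Let $\hat p_j=n_j/n$. The empirical measure $\mu$ gives each example mass $1/n$, and $\mathcal L_{\mathcal S}(g)=\int\ell(g(x),y)\,d\mu$. For a cap $\tau>0$, the *capped measure* $\nu_\tau$ gives each example of user $j$ mass $\min(1/n,\tau/n_j)$. It discards mass

$$\hat b(\tau)=\sum_j(\hat p_j-\tau)_+,$$

and changing one user moves it by at most $2\tau$ in $\ell_1$. Let $\hat P(m)$ be the sum of the $m$ largest $\hat p_j$, with $\hat P(\infty)=1$. Note that $\hat P(cm)\le c\hat P(m)$ for positive integers $c$. Finally, $[u]_I$ is the point of the interval $I$ nearest to $u$.

## 3. A Simple Example

We begin with linear models and output perturbation (Chaudhuri et al., 2011), the running example of Amin et al. Let $\mathcal X$ be a Euclidean unit ball, let $h_w(x)=(1+\langle w,x\rangle)/2$, and let $H=\{h_w:\|w\|\le1\}$.

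**Proposition 1.** *Let $\ell$ be convex in its first argument, $\delta>0$, $T\ge2$ an integer, and $\alpha=2^{-T}$. There is a private mechanism that solves $T$ strongly convex programs and has expected excess empirical risk at most*

$$9\alpha+T^{5/2}\sqrt{\ln(2T/\delta)}\ \frac{\|\hat p\|_2^2}{\alpha\epsilon}.$$

*Proof.* We maintain intervals $I_i(x)$ of length at most $\Delta_i=2^{-i}$, starting from $[0,1]$. Stage $i=0,\dots,T-1$ uses the cap $\tau_i=\kappa\Delta_i$, where $\kappa=\alpha\epsilon/(4T^{3/2}\sqrt{\ln(2T/\delta)})$. It computes the unconstrained minimizer $w_i$ of

$$\int\Big(\ell\big([h_w(x)]_{I_i(x)},y\big)+\operatorname{dist}\big(h_w(x),I_i(x)\big)\Big)d\nu_{\tau_i}+\frac\alpha2\|w\|^2 .$$

The integrand is convex and $\frac12$-Lipschitz in $w$, so $w_i$ has $\ell_2$ sensitivity at most $\tau_i/\alpha$. Release $\tilde w_i$ by adding Gaussian noise of variance $\Delta_i^2/(8T)$ to each coordinate. This is $(\epsilon/T,\delta/T)$-private (Dwork & Roth, 2014, Theorem A.1).

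Let $I_{i+1}(x)$ be the image under $[\cdot]_{I_i(x)}$ of the interval of radius $\Delta_i/4$ around $h_{\tilde w_i}(x)$. The final predictor is the midpoint of $I_T(x)$.

For the analysis, put

$$\Phi_i(w)=\int\ell([h_w]_{I_i},y)\,d\mu+\int\operatorname{dist}(h_w,I_i)\,d\nu_{\tau_i}+\frac\alpha2\|w\|^2 .$$

The difference between $\Phi_i$ and the stage objective varies with $w$ by at most $\Delta_i\hat b(\tau_i)$. Since $(p-\tau)_+\le p^2/(4\tau)$, we get $\Phi_i(w_i)\le\min\Phi_i+\|\hat p\|_2^2/(4\kappa)$.

At a given $x$, the noise changes the prediction by more than $\Delta_i/4$ with probability at most $2e^{-T}\le2\alpha$. If it does not, the projections of $h_{w_i}(x)$ on $I_i(x)$ and $I_{i+1}(x)$ coincide. In any case they differ by at most $\Delta_i$. As $\nu_{\tau_{i+1}}\le\nu_{\tau_i}$, it follows that $\mathbb E\,\Phi_{i+1}(w_i)\le\Phi_i(w_i)+4\alpha\Delta_i$.

Sum over the stages. We have $\min\Phi_0\le\min_H\mathcal L_{\mathcal S}+\alpha/2$, and the output has empirical risk at most $\min\Phi_T+\alpha/2$. □

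With the best $\alpha$, the error is $\|\hat p\|_2/\sqrt\epsilon$ up to logarithms. For $N$ users with shares proportional to $j^{-1/2}$ and $\epsilon=1$, this is about $N^{-1/2}$. We will see that in high dimension every single cap leaves error $\Omega(N^{-1/3})$.

## 4. Multiscale Contribution Bounding for Learning

The example used convexity to keep a good hypothesis inside the intervals. For a general class we narrow the intervals by learning on which side of each midpoint a good hypothesis lies.

A *comparison* is a triple $z=(x,a,v)\in\mathcal X\times[0,1]\times\{\pm1\}$. Write $z(g)=v\,(g(x)-a)$, and say that $g$ *fails* $z$ if $z(g)\le0$.

**Definition 3 (Weak learner).** *Let $\gamma>0$ and let $k\ge1$ be an integer. A $(\gamma,k)$-weak learner is a randomized map $A$ from finite multisets of comparisons to predictors such that:*

1. *$A(U)$ and $A(U+z)$ are $2$-close for all $U$ and $z$.*
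2. *If some $h\in H$ has $z(h)\ge\gamma$ for all $z\in U$, then, counting multiplicities,*
$$\sum_{z\in U}\Pr\big(A(U-z)\text{ fails }z\big)\le|U|/24+k.$$

The inputs to the weak learner come from the following distribution. For a multiset $U$ with multiplicities $U(z)$, write $\lambda^U=\prod_z\lambda(z)^{U(z)}$ and $U!=\prod_zU(z)!$.

**Definition 4 (Sampler).** *Let $\lambda$ be a finitely supported measure on comparisons, let $\Phi:H\to\mathbb R$ be bounded and lower semicontinuous, and let $\theta>0$. Put*

$$\Phi(U)=\min\{\Phi(h):h\in H,\ z(h)\ge\theta\text{ for all }z\in U\},$$

*with $\min\emptyset=\infty$. Then $\mathrm{Sample}(\Phi,\lambda,\theta)$ returns the multiset $U$ with probability*

$$\pi(U)=\frac1Z\,\frac{\lambda^U}{U!}\,e^{-\Phi(U)},$$

*where $Z$ is the normalizing constant. We write $h_U$ for a fixed minimizer in the definition of $\Phi(U)$.*

---

**Algorithm 1** Multiscale contribution bounding.

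**Input:** A dataset $\mathcal S$ and an integer $\Lambda\ge1$. For $0\le i<3\Lambda$, let $\Delta_i=\omega(3/4)^i$ and $\gamma_i=\Delta_i/(16\Lambda)$, and let $A_i$ be a $(\gamma_i,k_i)$-weak learner. Set $K_i=12\Lambda^4\lceil k_i/\epsilon\rceil$.

For each $x\in\mathcal X$, let $I(x)\subseteq[0,1]$ be a closed interval of length $\omega$ containing every $h(x)$. Run the following stage for $i=0,\dots,3\Lambda-1$. We drop the index $i$.

1. **Choose a cap.** For $l=1,\dots,\Lambda$, add Laplace noise of scale $6\Lambda^2/\epsilon$ to $N_l=|\{j:\hat p_j>2^{-l}/K\}|$. Take the largest $l$ whose noisy count is at most $2K$, or $l=0$ if there is none. Set $\tau=2^{-l}/K$, $\nu=\nu_\tau$ and $s=\epsilon/(144\Lambda^2\tau)$.

2. **Initialize.** Let $a(x)$ be the midpoint of $I(x)$. Set $z_{x,v}=(x,a(x),v)$, $w_0(x,v)=2^{-\Lambda}$, $\theta_t=2\gamma t$, and
$$G(h)=\frac1\Delta\int\Big(\ell\big([h(x)]_{I(x)},y\big)-\ell\big(a(x),y\big)\Big)d\nu .$$

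3. **Boost.** For $t=0,\dots,2\Lambda-1$, writing $\nu(x)$ for the mass at $x$, define
$$\Psi_t(h)=\int\sum_{v}w_t(x,v)\,\mathbb 1[z_{x,v}(h)>\theta_t]\,d\nu,\qquad\Phi_t=s\,(G+\Psi_t),$$
$$\lambda_t(z_{x,v})=\tfrac s6\,\nu(x)\,w_t(x,v)\,\mathbb 1[w_t(x,v)<1].$$
Draw $U\sim\mathrm{Sample}(\Phi_t,\lambda_t,\theta_{t+1})$ and release $g_t=A(U)$. Update the weights for all $x\in\mathcal X$ and both $v$. A weight equal to 1 stays at 1. Any other weight $w$ becomes $\min(1,4w)$ if $g_t$ fails $z_{x,v}$, and $w/2$ otherwise.

4. **Narrow.** For each $x$, take a $v$ with $w_{2\Lambda}(x,v)=1$, preferring $v=+1$. Remove from $I(x)$ the quarter $\{u:v(u-a(x))>\Delta/4\}$.

**Return** the predictor that maps $x$ to the midpoint of $I(x)$.

---

Step 4 is well defined. Each $g_t$ fails at least one of $z_{x,+1}$ and $z_{x,-1}$, so one of them is failed in at least $\Lambda$ rounds. Its weight must reach 1, because $2^{-\Lambda}4^{\Lambda}2^{-\Lambda}=1$.

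If no weak learner is available for a stage, we set $k_i=K_i=\infty$ and simply remove the top quarter of every interval.

## 5. Setting and Main Results

We use the model of Amin et al. Each of $n$ examples is generated independently, by drawing a user $j$ with probability $p_j$ and then an example from that user's distribution $D^j$. The risk is $\mathcal L=\sum_jp_j\mathcal L_j$, where $\mathcal L_j$ is the expected loss under $D^j$. Order the users so that $p_1\ge p_2\ge\cdots$, and define $P(m)$ and $b(\tau)$ as in Section 2, with $p$ in place of $\hat p$.

**Definition 5.** *The cost of privacy is*

$$\mathrm{Cost}(p)=\limsup_{n\to\infty}\ \inf_{M\text{ private}}\ \sup_{(D^j)}\Big(\mathbb E\,\mathcal L(M(\mathcal S))-\min_{h\in H}\mathcal L(h)\Big).$$

We compare it with the classical problem in which every user has one example.

**Definition 6.** *An item-level learner takes a list of $m$ entries, each an example in $\mathcal X\times[0,1]$ or a blank, and returns a predictor $g$. Its outputs must be $(\epsilon,\delta)$-indistinguishable on lists that differ in one entry. Its error is the supremum over lists of*

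$$\frac1m\Big(\mathbb E\sum_i|g(x_i)-y_i|-\min_{h\in H}\sum_i|h(x_i)-y_i|\Big),$$

*where the sums omit blanks. Let $r(m)$ be the infimum of this error over item-level learners.*

**Theorem 1.** *For any class $H$ and participation distribution $p$, let*

$$\Gamma=\sup_{m\ge1}P(m)\,r(m).$$

*Then, for the absolute loss,*

$$\tfrac12\,\Gamma\ \le\ \mathrm{Cost}(p)\ \le\ C\,\Gamma\log^6(2/\Gamma).$$

*The lower bound holds at every sample size, even for mechanisms that know $p$. The upper bound holds for every 1-Lipschitz loss, convex or not. Moreover, for each $\Lambda$, a single mechanism that does not know $p$ has limiting excess risk at most $C(\Lambda^6\Gamma+2^{-\Lambda})$ for all $p$.*

The logarithmic factor has no separate dependence on the class, the number of users, $\epsilon$ or $\delta$. The upper bound comes from a guarantee that holds on every dataset.

**Theorem 2.** *Algorithm 1 is private. On every dataset of size $n$, its output $g$ satisfies*

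$$\mathbb E\,\mathcal L_{\mathcal S}(g)\le\min_{h\in H}\mathcal L_{\mathcal S}(h)+C\sum_{i<3\Lambda}\Delta_i\,\hat P(K_i)+C\,2^{-\Lambda}.$$

*The same bound holds for the population risk, with $P$ in place of $\hat P$, up to a term that tends to zero as $n\to\infty$ uniformly over $(D^j)$.*

Two lemmas about weak learners connect these statements. Both are proved in Appendix A. Recall that $\mathrm{fat}_\gamma(H)$ is the largest number of pairs $(x_i,a_i)$ such that, for every sign vector $\sigma$, some $h\in H$ has $\sigma_i(h(x_i)-a_i)\ge\gamma$ for all $i$.

**Lemma 2.** *If $m\ge2$ and $r(m)<\gamma/1000$, there is a $(\gamma,k)$-weak learner with $k=\lceil\epsilon\lfloor m/2\rfloor\rceil$. It makes one call to an item-level learner.*

**Lemma 3.** *If a $(\gamma,k)$-weak learner exists, then $\mathrm{fat}_\gamma(H)\le3k$.*

## 6. Understanding the Product Formula

In this section the loss is the absolute loss. The notation $\tilde\Theta(q)$ hides factors polylogarithmic in $2/q$.

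**Lemma 4.** *If $m\le1/\epsilon$, then $r(m)\ge\omega/4$.*

*Proof.* Take $h(x)\ne h'(x)$. The outputs on $m$ copies of $(x,h(x))$ and on $m$ copies of $(x,h'(x))$ are 1-close. Project the prediction at $x$ onto the segment from $h(x)$ to $h'(x)$, and rescale that segment to $[0,1]$. By Lemma 1, one of the two errors is at least $|h(x)-h'(x)|/4$. □

The first consequence confirms the suspicion of Amin et al. that no mechanism makes the cost vanish.

**Corollary 1.** $\mathrm{Cost}(p)\ge\omega P(\lfloor1/\epsilon\rfloor)/8>0$.

For sums, Amin et al. found that one should cap about $1/\epsilon$ users. The same rule governs every binary class, with $1/\epsilon$ replaced by the private sample complexity of the class.

**Corollary 2.** *Let $H\subseteq\{0,1\}^{\mathcal X}$, and let $m^*$ be the least $m$ with $r(m)<1/2000$, or $\infty$ if there is none. Then $\mathrm{Cost}(p)=\tilde\Theta(P(m^*))$. This is attained with the same $K_i$ at all stages, so one cap suffices.*

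For regression, fine predictions are harder to learn than coarse ones, and the cap must change with the scale.

**Corollary 3.** *Let $H$ be the class of 1-Lipschitz functions $[0,1]^d\to[0,1]$, or let $H$ be the linear class of Section 3 on the unit ball of $\ell_2$ and set $d=2$. With constants depending on $d$, we have $r(m)=\Omega((\epsilon m)^{-1/d})$ for $m\ge1/\epsilon$, and*

$$\mathrm{Cost}(p)=\tilde\Theta\Big(\sup_{m\ge1/\epsilon}P(m)\,(\epsilon m)^{-1/d}\Big).$$

Corollaries 2 and 3 are proved in Appendix A.

## 7. Cost of a Single Cap

We next show that the additive trade-off of Amin et al. is inherent in their procedure.

A *single-cap learner* fixes $\tau_0\in(0,1]$, keeps the first $\lfloor\tau_0n\rfloor$ examples of each user, and pools them into one multiset. It then applies any algorithm whose outputs are $(\epsilon,\delta)$-indistinguishable whenever at most $\lfloor\tau_0n\rfloor$ pooled examples are replaced. Both $\tau_0$ and the algorithm may depend on $p$, and the output may be any predictor. Let $\mathrm{Cost}_1(p)$ be the infimum, over such learners, of the limiting worst-case excess risk.

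**Theorem 3.** *For the absolute loss,*

$$\mathrm{Cost}_1(p)\ \ge\ \frac15\inf_{m\ge2}\Big(\underbrace{\omega\,b(2/m)}_{\text{bias}}+\underbrace{r(m)}_{\text{noise}}\Big).$$

**Corollary 4.** *Let $\epsilon=1$, let $H$ be as in Corollary 3 with $d\ge2$, and let $p_j\propto j^{-1+1/d}$ for $j\le N$. Then*

$$\mathrm{Cost}(p)=\tilde\Theta(N^{-1/d}),\qquad\mathrm{Cost}_1(p)=\Omega(N^{-1/(2d-1)}).$$

*Proof.* We have $P(m)=\Theta((m/N)^{1/d})$ for $m\le N$, which gives the first claim. For the second, let $t=\lceil N^{(d-1)/(2d-1)}\rceil$, so that $p_t=\Theta(N^{-d/(2d-1)})$. If $2/m\le p_t/2$, then $b(2/m)\ge tp_t/2$. Otherwise $m<4/p_t$ and $r(m)=\Omega(p_t^{1/d})$. Both bounds are $\Omega(N^{-1/(2d-1)})$. □

The improvement uses the fact that the loss acts on a prediction, which we are free to assemble pointwise. For an abstract loss, with the output required to lie in $H$, the product formula is false.

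**Proposition 2.** *Let $\epsilon=1$ and $p_j\propto j^{-1/2}$ for $j\le N$. There are a finite output set $H$ and a loss $L:H\times\mathcal Z\to[0,1]$ for which the item-level error is $O(m^{-1/2})$, but the cost of privacy is $\Omega(N^{-1/3})$.*

Theorem 3 and Proposition 2 are proved in Appendix B.

## 8. Proofs

We first establish three properties of the sampler. In Lemmas 5–7, $A$ is a $(\gamma,k)$-weak learner and $\theta\ge\gamma$. The multiset $U$ exposes actual examples, but the predictor learned from it does not.

**Lemma 5.** *The outputs $A(\mathrm{Sample}(\Phi,\lambda,\theta))$ and $A(\mathrm{Sample}(\Phi',\lambda',\theta))$ are $\big(2\|\Phi-\Phi'\|_\infty+8\|\lambda-\lambda'\|_1\big)$-close.*

*Proof.* Fix an event $O$, and put

$$\phi(U)=\Pr(A(U)\in O)+\delta/\epsilon,\qquad Q(\Phi,\lambda)=\sum_U\frac{\lambda^U}{U!}e^{-\Phi(U)}\phi(U).$$

We must compare the two values of $Q/Z$. Replacing $\Phi$ by $\Phi'$ changes each of $Q$ and $Z$ by a factor of at most $e^{\|\Phi-\Phi'\|_\infty}$.

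For a measure $\kappa\ge0$, the binomial theorem gives

$$Q(\Phi,\lambda+\kappa)=\sum_{U,V}\frac{\lambda^U}{U!}\frac{\kappa^V}{V!}e^{-\Phi(U+V)}\phi(U+V).$$

Here $\Phi(U+V)\ge\Phi(U)$ and $\phi(U+V)\le e^{2|V|}\phi(U)$. So adding $\kappa$ multiplies $Q$ by a factor between $1$ and $\exp(e^2\|\kappa\|_1)$. The same holds for $Z$, and hence $Q/Z$ changes by a factor of at most $e^{8\|\kappa\|_1}$. Now pass from $\lambda$ to $\lambda'$ through $\min(\lambda,\lambda')$. □

The next lemma says that $h_U$ nearly minimizes $\Phi$, after a discount for the comparisons it nearly satisfies. Let

$$B(h)=\{z:z(h)>\theta-2\gamma\}.$$

**Lemma 6.** *For $U\sim\mathrm{Sample}(\Phi,\lambda,\theta)$,*

$$\mathbb E\big[\Phi(h_U)-3\lambda(B(h_U))+|U|\big]\le\min_H\Phi+3k\ln\big(e\max(1,\|\lambda\|_1/k)\big).$$

*Proof.* Let $\rho=3\lambda$ and $M=\|\rho\|_1$. By the definition of $\pi$,

$$Z\cdot\mathbb E\Big[3^{|U|}e^{\Phi(h_U)-\rho(B(h_U))}\Big]=\sum_{U:\,\Phi(U)<\infty}\frac{\rho^U}{U!}\,e^{-\rho(B(h_U))}.\tag{1}$$

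Call a pair $(U,V)$ *separated* if some $h\in H$ has $z(h)\ge\theta$ on $U$ and $z(h)\le\theta-2\gamma$ on $V$. We can write

$$e^{-\rho(B(h_U))}=e^{-M}\sum_V\frac{\rho^V}{V!},$$

where $V$ ranges over the multisets that avoid $B(h_U)$. Each such $V$ is separated from $U$ by $h_U$. Grouping terms by $W=U+V$, we find that (1) is at most

$$\sum_We^{-M}\frac{\rho^W}{W!}\,\mathrm{sep}(W),\tag{2}$$

where $\mathrm{sep}(W)$ counts the ways to split $W$ into a separated pair, treating repeated elements as distinct.

Suppose these splittings shatter some elements $(x_i,a_i,v_i)$ of $W$. Then the pairs $(x_i,\,a_i+v_i(\theta-\gamma))$ are $\gamma$-shattered by $H$, so by Lemma 3 there are at most $3k$ of them. Sauer's lemma gives $\mathrm{sep}(W)\le\sum_{i\le3k}\binom{|W|}{i}$.

Under the weights in (2), $|W|$ is Poisson with mean $M$. Therefore (2) is at most

$$\sum_{i\le3k}\frac{M^i}{i!}\le\Big(e\max\big(1,M/(3k)\big)\Big)^{3k}.$$

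Finally, the term $U=\emptyset$ shows that $Z\ge e^{-\min\Phi}$. Take logarithms in (1), and use Jensen's inequality and $\ln3\ge1$. □

The multiset $U$ is not an independent sample labeled by a fixed hypothesis. Even so, what is learned from it extends to the other comparisons that $h_U$ satisfies.

**Lemma 7.** *For $U\sim\mathrm{Sample}(\Phi,\lambda,\theta)$,*

$$\mathbb E\,\lambda\big(\{z:z(h_U)\ge\theta,\ A(U)\text{ fails }z\}\big)\le\mathbb E|U|/24+k.$$

*Proof.* If $z(h_U)\ge\theta$, then $\Phi(U+z)=\Phi(U)$, and so

$$\pi(U)\,\lambda(z)=\pi(U+z)\,\big(U(z)+1\big).$$

Substituting $W=U+z$, the left side of the lemma is at most

$$\sum_W\pi(W)\sum_zW(z)\Pr\big(A(W-z)\text{ fails }z\big).$$

Every $W$ with $\pi(W)>0$ is satisfied by some hypothesis with margin $\theta\ge\gamma$. Apply the second property in Definition 3. □

We now analyze one stage on a dataset of size $n$. Let

$$\mathrm{OPT}(I)=\min_{h\in H}\int\ell\big([h(x)]_{I(x)},y\big)\,d\mu .$$

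**Lemma 8.** *Condition on the intervals $I$ at the start of a stage and on its cap $\tau$. The narrowed intervals $I'$ satisfy*

$$\mathbb E\,\mathrm{OPT}(I')\le\mathrm{OPT}(I)+\Delta\big(\hat b(\tau)+720K\tau+2^{-\Lambda}\big).$$

*Proof.* Consider round $t$, conditioned on the past. Here $\theta=\theta_{t+1}$, so $B(h)=\{z:z(h)>\theta_t\}$. Weights equal to 1 do not change, and every other weight satisfies

$$w_{t+1}\le w_t/2+4w_t\,\mathbb 1[g_t\text{ fails }z].$$

The weights below 1 contribute exactly $6\lambda_t(B(h))$ to $s\Psi_t(h)$. Since $\theta_{t+1}>\theta_t$, every $h$ satisfies

$$\Phi_{t+1}(h)\le\Phi_t(h)-3\lambda_t(B(h))+24\,\lambda_t\big(\{z:z(h)\ge\theta_{t+1},\ g_t\text{ fails }z\}\big).$$

Take $h=h_U$. By Lemma 7, the last term has expectation at most $\mathbb E|U|+24k$. Lemma 6 then absorbs $\mathbb E|U|$ and gives

$$\mathbb E\min\Phi_{t+1}\le\min\Phi_t+24k+3k\ln\big(e\max(1,\|\lambda_t\|_1/k)\big).$$

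We have $\tau\ge2^{-\Lambda}/K$ and $\epsilon K\le24\Lambda^4k$, so

$$\|\lambda_t\|_1\le s/3\le\Lambda^22^\Lambda k/18\le e^\Lambda k.\tag{3}$$

Each round therefore raises the expected minimum by at most $30k\Lambda$. Sum over the $2\Lambda$ rounds, divide by $s$, and use $\Psi_0\le2^{-\Lambda}$ and $60k\Lambda^2/s\le720K\tau$. This gives

$$\mathbb E\min(G+\Psi_{2\Lambda})\le\min G+2^{-\Lambda}+720K\tau.$$

Define $G'$ like $G$, with the same $a(x)$ and $\Delta$, but with projection on $I'$. The two projections of $h(x)$ differ only if $z_{x,v}(h)>\Delta/4=\theta_{2\Lambda}$ for the sign $v$ chosen in Step 4. That comparison has weight 1, and the projections differ by at most $\Delta/4$. Hence $G'\le G+\Psi_{2\Lambda}$.

Finally, replacing $\nu$ by $\mu$ changes each of $G$ and $G'$ by at most $\hat b(\tau)/2$. Multiplying by $\Delta$ proves the claim. □

**Lemma 9.** *The cap chosen in Step 1 satisfies $\mathbb E[\hat b(\tau)+K\tau]\le5\hat P(K)+3\cdot2^{-\Lambda}$.*

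*Proof.* Some noise variable exceeds $K$ in absolute value with probability at most $\Lambda e^{-2\Lambda^2}\le2^{-\Lambda}$. In that case we use $\hat b(\tau)+K\tau\le2$.

Otherwise at most $3K$ users exceed the chosen cap (for $l=0$ this holds because the shares sum to 1), so $\hat b(\tau)\le3\hat P(K)$. If $l=\Lambda$, then $K\tau=2^{-\Lambda}$. If $l<\Lambda$, then $N_{l+1}>K$, so $\hat P(K)\ge K\tau/2$. □

**Proof of Theorem 2.** *Privacy.* The intervals and weights are functions of the released caps and predictors. Fix these, and change $\nu$ to $\nu'$.

The integrand of $G$ is at most $1/2$ in absolute value. The integrand of $\Psi_t$ is at most 1, since only one sign can be active at each $x$. Thus $\Phi_t$ changes by at most $\frac32s\|\nu-\nu'\|_1$, and $\lambda_t$ by at most $\frac13s\|\nu-\nu'\|_1$. By Lemma 5, the two versions of $g_t$ are

$$6s\|\nu-\nu'\|_1\text{-close}.\tag{4}$$

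When one user changes, this parameter is at most $12s\tau=\epsilon/(12\Lambda^2)$. By basic adaptive composition (Dwork & Roth, 2014), the at most $6\Lambda^2$ rounds cost $(\epsilon/2,\delta)$ in total. The at most $3\Lambda^2$ counts each have sensitivity 1 and together cost $(\epsilon/2,0)$.

*Empirical risk.* Initially $\mathrm{OPT}(I)=\min_H\mathcal L_{\mathcal S}$. By Lemmas 8 and 9, stage $i$ raises its expectation by at most $C\Delta_i(\hat P(K_i)+2^{-\Lambda})$. This is also true, trivially, when $K_i=\infty$. The final intervals have length at most $(3/4)^{3\Lambda}\le2^{-\Lambda}$, so $\mathcal L_{\mathcal S}(g)\le\mathrm{OPT}(I)+2^{-\Lambda}$. The bound follows because $\sum_i\Delta_i\le4$.

*Population risk.* Condition on the users who supply the $n$ examples. Redrawing one example leaves the counts unchanged and moves each capped measure by at most $2/n$. By (3), $s$ is bounded independently of $n$. By (4), the output distribution therefore changes by at most some $\beta_n\to0$ in total variation, uniformly over datasets. Exchanging each example with its independent copy gives

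$$\mathbb E\Big[\sum_j\hat p_j\mathcal L_j(g)-\mathcal L_{\mathcal S}(g)\Big]\le\beta_n .$$

Replacing $\hat p$ by $p$ changes $\sum_j\hat p_j\mathcal L_j(g)$ and each $\hat P(K_i)$ by at most $\|\hat p-p\|_1$, whose expectation tends to zero. Finally, $\mathbb E\min_H\mathcal L_{\mathcal S}\le\min_H\mathcal L$. □

**Proof of Theorem 1.** *Upper bound.* Let $m_i$ be the least $m$ with $r(m)<\gamma_i/1000$. By Lemma 4, $m_i>1/\epsilon$, and in particular $m_i\ge2$. Lemma 2 supplies a weak learner with $\lceil k_i/\epsilon\rceil\le2m_i\le4(m_i-1)$. By minimality, $\Delta_i=16\Lambda\gamma_i\le16000\Lambda\,r(m_i-1)$. Hence

$$\Delta_iP(K_i)\le C\Lambda^5\,r(m_i-1)\,P(m_i-1)\le C\Lambda^5\Gamma.$$

If no such $m_i$ exists, then $\Gamma\ge\gamma_i/1000$ because $P(m)\to1$, and the same bound holds with $K_i=\infty$.

Theorem 2 now gives limiting excess risk at most $C(\Lambda^6\Gamma+2^{-\Lambda})$, and the mechanism does not depend on $p$. To bound $\mathrm{Cost}(p)$, take $\Lambda=\lceil\log_2(2/\Gamma)\rceil$.

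*Lower bound.* Fix $n$, $m$ and a private mechanism $M$. We build an item-level learner from $M$. Let $\beta=P(m)/(2m)$. Since $\sum_{j\le m}\lfloor p_j/\beta\rfloor\ge2m-m=m$, we can assign the $m$ list positions to users so that user $j$ receives at most $p_j/\beta$ of them.

The *neutral* distribution has a fixed $x$ and a uniformly random label in $\{0,1\}$. Every predictor has risk $1/2$ on it. Given a list, let $D^j$ place mass $\beta/p_j$ on each nonblank entry assigned to user $j$, and its remaining mass on the neutral distribution. Draw a dataset from this population and run $M$.

Changing one entry changes only one $D^j$, so the two datasets can be coupled to differ in only one user. The resulting learner is therefore item-level private. The excess population risk of any predictor is exactly $\beta m$ times its excess error on the list. So the worst-case excess risk of $M$ is at least $\beta m\,r(m)=P(m)r(m)/2$. □

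## 9. Conclusion

Up to logarithmic factors, the cost of privacy is determined by two curves: the share of the data held by the most active users, and the error of ordinary private learning. It is never zero. It is attained without prior knowledge of the participation distribution by lowering the cap as the predictions become more precise. A single cap matches it for binary classes and can miss it by a polynomial factor in regression.

We leave open whether the sampler can be implemented efficiently given an optimization oracle for the class. We also do not determine the sharp population risk at finite $n$, or how much can be gained when users are known to be statistically similar.

## A. Weak learners

**Proof of Lemma 2.** Fix an item-level learner with error at most $\gamma/1000$. Let $q=\big\lfloor\lfloor m/2\rfloor/k\big\rfloor$. Then $1\le q\le1/\epsilon$ and $m/6\le qk\le m/2$.

Encode each comparison by two examples:

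- $(x,a,+1)$ by $(x,\min(a+\gamma,1))$ and $(x,1)$;
- $(x,a,-1)$ by $(x,\max(a-\gamma,0))$ and $(x,0)$.

If $z(h)\ge\gamma$ for some $h\in H$, the total absolute loss of a predictor $g$ on this pair is a constant plus $2(\gamma-z(g))_+$.

Given $U$, pad it with blanks to size $k$ if it is smaller, and draw an ordered sample of $k$ elements without replacement. Replace each element by $q$ copies of its pair, or by $2q$ blanks. Fill the remaining positions with blanks and run the item-level learner. This defines $A(U)$.

The samples from $U$ and $U+z$ can be coupled to differ in at most one position. If $|U|<k$, then $z$ takes the place of a blank. Otherwise, whenever $z$ is drawn, we substitute a uniformly random undrawn element of $U$. The lists then differ in at most $2q\le2/\epsilon$ entries, so the outputs are 2-close.

The second property is trivial if $|U|\le k$. Suppose $|U|>k$ and $z(h)\ge\gamma$ on $U$. Each failed element of the sample adds at least $2\gamma q$ to the total excess loss, and no element adds a negative amount. So the expected fraction of the sample that is failed is at most

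$$\frac{m\gamma/1000}{2\gamma qk}\le\frac3{1000}.$$

Now choose $z$ uniformly from $U$, and draw the sample from $U-z$. Putting $z$ in a uniformly random position, in place of the element there, yields a uniform sample from $U$ with $z$ at a uniform position. The two outputs are 2-close, so

$$\Pr\big(A(U-z)\text{ fails }z\big)\le\frac{3e^2}{1000}+\frac{e^2-1}{400}<\frac1{24}.\qquad\square$$

**Proof of Lemma 3.** Take $d$ shattered pairs, and let $U=\{(x_i,a_i,\sigma_i)\}$ with independent uniform signs. The predictor learned without the $i$th comparison is independent of $\sigma_i$, so it fails that comparison with probability at least $1/2$. Thus $d/2\le d/24+k$. □

**Proof of Corollary 2.** If $m^*=\infty$, then $\Gamma\ge1/2000$ and we are done. Otherwise $m^*>1/\epsilon$ by Lemma 4, and

$$\Gamma\ge P(m^*-1)/2000\ge P(m^*)/4000.$$

For the upper bound, Lemma 2 gives a $(1/2,k)$-weak learner with $\lceil k/\epsilon\rceil\le2m^*$. For binary $h$, the condition $z(h)>0$ forces $h(x)=(1+v)/2$. Replacing every threshold $a$ by $1/2$ and rounding the output therefore gives a $(\gamma,k)$-weak learner for every $\gamma>0$. Theorem 2 bounds the cost by $C(\Lambda^4P(m^*)+2^{-\Lambda})$. All stages have the same $K$, so the first cap can be reused throughout. □

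**Proof of Corollary 3.** Let $\mathcal G$ be a finite set of predictors chosen independently of $U$. Select $g\in\mathcal G$ with probability proportional to $e^{-f(g)}$, where $f(g)$ counts the comparisons in $U$ that $g$ fails. Adding a comparison changes each probability by a factor of at most $e$, and $\mathbb Ef(g)\le\min f+\ln|\mathcal G|$. So the sum in Definition 3 is at most

$$e\,\big(\mathbb E\min_{\mathcal G}f+\ln|\mathcal G|\big).$$

For Lipschitz functions, let $\mathcal G$ be a $\gamma/2$-cover in the supremum norm, with $\ln|\mathcal G|=O(\gamma^{-d})$ (Kolmogorov & Tikhomirov, 1959). Then $\min f=0$ whenever $U$ is satisfied with margin $\gamma$. A grid of spacing $2\gamma$ shows that $\mathrm{fat}_\gamma=\Omega(\gamma^{-d})$ for small $\gamma$.

For the linear class, let $t=\lceil36/\gamma^2\rceil$. Draw independent centered Gaussian processes $\xi_1,\dots,\xi_t$ with covariance $\langle x,x'\rangle$. Let $\mathcal G$ consist of the projections to $[0,1]$ of

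$$\frac12+\frac{\sqrt{\pi/2}}{2t}\sum_{i\le t}\sigma_i\,\xi_i(x),\qquad\sigma\in\{\pm1\}^t.$$

Given $w$, take $\sigma_i=\operatorname{sign}\big(\xi_i(w)+\sqrt{1-\|w\|^2}\,\zeta_i\big)$ with independent standard normal $\zeta_i$. The displayed quantity then has mean $h_w(x)$ and variance at most $1/(2t)$. By Chebyshev's inequality, $\mathbb E\min f\le|U|/72$ whenever $h_w$ satisfies $U$ with margin $\gamma$. This gives a $(\gamma,2t)$-weak learner. Orthonormal vectors show that $\mathrm{fat}_\gamma\ge\lfloor1/(4\gamma^2)\rfloor$.

In both cases $k_i=O(\gamma_i^{-d})$. Setting $m=\lceil k_i/\epsilon\rceil$, we get $\Delta_i=O(\Lambda(\epsilon m)^{-1/d})$ and $P(K_i)\le12\Lambda^4P(m)$. Theorem 2 gives the upper bound.

For the lower bound, let $m\ge\max(2,1/\epsilon)$. Choose $\gamma=c(\epsilon m)^{-1/d}$, with $c$ small enough that $\mathrm{fat}_\gamma>3\lceil\epsilon m\rceil$. Lemmas 2 and 3 force $r(m)\ge\gamma/1000$. Lemma 4 covers $m=1$. Now apply Theorem 1. □

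## B. Additional lower bounds

**Proof of Theorem 3.** Fix a single-cap learner, and let $R$ be its limiting worst-case excess risk. Put

$$Q=\sum_j\min(p_j,\tau_0),\qquad q_j=\min(p_j,\tau_0)/Q,\qquad m=\lfloor Q/\tau_0\rfloor+1 .$$

Since $Q\ge\tau_0$, we have $m\ge2$ and $q_j\le\tau_0/Q\le2/m$. The vector of retained counts, divided by $n$, converges to $(Qq_j)_j$ in $\ell_1$ in probability.

*Noise.* Given a list of $m$ entries, let every user generate an example by choosing a uniformly random position. Blanks are replaced by draws from the neutral distribution. Because $Q/m<\tau_0$, with probability tending to 1 no position is used more than $\lfloor\tau_0n\rfloor$ times among the retained examples. This event does not depend on the entries.

Run the learner when the event holds, and return a constant otherwise. This is an item-level learner with error at most $R+o(1)$. Hence $R\ge r(m)$.

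*Bias.* Let $J=\{j:p_j>2/m\}$ and $u_j=\mathbb 1[j\in J]-\sum_{i\in J}q_i$. Then

$$|u_j|\le1,\qquad\sum_jq_ju_j=0,\qquad\beta:=\sum_jp_ju_j\ge b(2/m).$$

Fix $x$ and values $y_0<y_1$ that $H$ attains at $x$. Consider two populations, indexed by $\pm$. User $j$ supplies $(x,y_1)$ with probability $(1\pm u_j)/2$, and $(x,y_0)$ otherwise.

In both populations, the number of retained labels equal to $y_1$ is $Qn/2+o(n)$ in probability. Use the same user draws for both. With probability tending to 1, the pooled multisets then differ in at most $\lfloor\tau_0n\rfloor$ examples, and conditioned on this event the outputs are 1-close.

Project the prediction at $x$ onto $[y_0,y_1]$ and rescale it to $f\in[0,1]$. The excess risk is at least $\beta(y_1-y_0)(1-f)$ in the $+$ population and at least $\beta(y_1-y_0)f$ in the $-$ population. Lemma 1 gives $R\ge\beta(y_1-y_0)/4$. Taking the supremum over $x,y_0,y_1$ yields $4R\ge\omega\,b(2/m)$.

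Adding the two bounds proves the theorem. □

**Proof of Proposition 2.** Let $t=\lceil N^{1/3}\rceil$, $\mathcal Z=\{*\}\cup([t]\times\{0,1\})$ and $H=\{h_0\}\cup\{0,1\}^t$. The hypothesis $h_0$ has loss $1/t$ on $*$ and loss 0 elsewhere. A string $h$ has loss 0 on $*$ and loss $\mathbb 1[h_i\ne y]$ on $(i,y)$.

Always returning $h_0$ has excess error at most $1/t$, and the exponential mechanism has excess error $O(t/m)$. The smaller of the two is $O(m^{-1/2})$.

For the lower bound, draw $y\in\{0,1\}^t$ uniformly. User $j\le t$ always supplies $(j,y_j)$, and all other users supply $*$. The optimal risk is 0.

If the mechanism returns $h_0$ with probability at least $1/8$, its expected risk is at least $(1-P(t))/(8t)$. Otherwise, read $h_0$ as the all-zero string. By Lemma 1, each bit $y_j$ is guessed incorrectly with probability at least $1/4$. So with probability at least $1/8$ the output is an actual string that is wrong at $j$, and the expected risk is at least $P(t)/8$. Since $P(t)=\Theta(N^{-1/3})$, both bounds are $\Omega(N^{-1/3})$. □
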